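# Hardness of Approximation for Clustering in Doubling Dimension $O(\log n/\log\log n)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Driemel, Höckendorff, Psarros, Sohler and Yue gave $(1+\varepsilon)$-approximation algorithms for $k$-median and facility location when either the clients or the candidate centers have doubling dimension $d$. Their running time is $2^{2^{O(t)}}\tilde O(n)$, where $t=d\log(d/\varepsilon)$. For fixed $\varepsilon$, earlier hardness results force only $2^{2^{\Omega(d)}}$.

We show that the factor $\log d$ in the top exponent is necessary, unless NP has randomized algorithms with running time $2^{n^\alpha}$ for every $\alpha>0$. It is NP-hard to approximate $k$-median within $1+2/e-\eta$, for any fixed $\eta>0$, and facility location within $1.463$, even if the whole metric has doubling dimension $O(\log n/\log\log n)$. When only one side must be doubling, we match $t$ up to a constant factor for all $d\ge2$ and $\varepsilon\le1/25$.

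We also prove APX-hardness for $(k,\ell)$-median of time series under the discrete Fréchet distance with $\ell=O(\log n/\log\log n)$. The same holds in $O(\log n/\log\log n)$ Euclidean dimensions for both clustering problems, with given candidate centers, and for the traveling salesman problem. Under the assumption above, the dimension up to which these problems have polynomial time approximation schemes is $\Theta(\log\log n/\log\log\log n)$. The main tool is a PCP theorem whose formulas embed in a grid of sublogarithmic dimension.

## 1 Introduction

The $k$-median and facility location problems are APX-hard in general metrics, but have near linear time approximation schemes in doubling metrics [CFS21]. Driemel et al. [DHPSY26] showed that it is enough for one side of the instance, the clients or the centers, to be doubling. They also reduced the dependence on the dimension $d$ to $2^{(d/\varepsilon)^{O(d)}}$ and applied their algorithm to the clustering of curves.

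This paper asks whether that dependence can be reduced again. APX-hardness in dimension $O(\log n)$ [Tre00, GI03] shows that a double exponential is needed. For fixed $\varepsilon$, this leaves a gap between $2^{2^{\Omega(d)}}$ and $2^{d^{O(d)}}$.

The base $d$ has a specific origin. A random decomposition at scale $R$ separates two points at distance $1$ with probability $O(d/R)$. The algorithm therefore uses clusters of diameter at least $d/\varepsilon$, which need $(d/\varepsilon)^{O(d)}$ portals. One might expect a different method to avoid this loss. We prove that, under a weak complexity assumption, no method does.

### 1.1 Problem Definitions

An instance is a metric space $(X\cup Y,\mathbf d)$ with clients $X$ and candidate centers $Y$. We write $n$ for the total number of points.

- In *$k$-median* we minimize $\sum_{x\in X}\mathbf d(x,F)$ over sets $F\subseteq Y$ of size $k$.
- In *facility location* the size of $F$ is free, and its opening costs are added. All our instances have uniform opening costs.
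- In *$(k,\ell)$-median* for time series, the clients are real sequences and the centers are any $k$ sequences of length $\ell$. The distance is the discrete Fréchet distance $\mathbf d_{dF}$: the minimum, over monotone traversals of two sequences, of the largest difference between matched entries.

The *doubling dimension* $\operatorname{ddim}$ is the least $d$ such that each ball is covered by $2^d$ balls of half its radius. Depending on the problem, the *dimension* of an instance means its doubling dimension, its Euclidean dimension, or $\ell$.

All reductions start from 3-coloring a graph $\Gamma$ with $N$ vertices, where $N$ is sufficiently large. In the *yes case* $\Gamma$ is 3-colorable, and in the *no case* it is not. Logarithms are binary. Put
$$d_N=\log N/\log\log N.$$

We say that *$\rho$-approximation is NP-hard in dimension $O(d_N)$* if a deterministic polynomial time reduction produces an instance of that dimension and a number $W$, such that the optimum is at most $W$ in the yes case and exceeds $\rho W$ in the no case. Our instances have $N\le n\le N^{O(1)}$, so their dimension is also $O(\log n/\log\log n)$.

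For running time bounds we use the following assumption. It is equivalent to $\mathrm{NP}\not\subseteq\bigcap_{\alpha>0}\mathrm{BPTIME}(2^{n^\alpha})$, and is much weaker than the randomized Exponential Time Hypothesis.

**Hypothesis H.** For some $\alpha>0$, 3-coloring has no bounded-error randomized algorithm with running time $O(2^{N^\alpha})$.

### 1.2 Our Results

The first result holds even when both sides are doubling.

**Theorem 1.1.** *Fix $\eta>0$. Then $(1+2/e-\eta)$-approximation of $k$-median and $1.463$-approximation of facility location are NP-hard in doubling dimension $O(d_N)$. The dimension bound holds for each of $X$, $Y$ and $X\cup Y$.*

These are the classical hardness factors for general metrics [GK99, JMS02]. In the one-sided setting of [DHPSY26], we can also trade dimension against accuracy.

**Theorem 1.2.** *There is a constant $C$ with the following property. Choose one of the two problems and a side $Z\in\{X,Y\}$. Given $\Gamma$, an integer $d\ge2$ and a rational $0<\varepsilon\le1/25$ with*
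$$t=d\log(d/\varepsilon)\ge C\log N,$$
*one can construct an instance with $N^{O(1)}$ points and $\operatorname{ddim}(Z)\le d$ on which any $(1+\varepsilon)$-approximation decides whether $\Gamma$ is 3-colorable. The time is polynomial in $N$, $d$ and the bit length of $\varepsilon$.*

For any such choice with $t=\Theta(\log N)$, a running time of $2^{2^{o(t)}}n^{O(1)}$ would solve 3-coloring in time $2^{N^{o(1)}}$.

For time series and fixed $\varepsilon$, the algorithm of [DHPSY26] takes $2^{\ell^{O(\ell)}}$ times near linear time. The next theorem matches this dependence on $\ell$.

**Theorem 1.3.** *For some $\varepsilon_0>0$, $(1+\varepsilon_0)$-approximation of $(k,\ell)$-median for time series under the discrete Fréchet distance is NP-hard with $\ell=O(d_N)$. The input series also have length $\ell$.*

The method extends to Euclidean space.

**Theorem 1.4.** *For some $\varepsilon_0>0$, $(1+\varepsilon_0)$-approximation is NP-hard in Euclidean dimension $O(d_N)$ for $k$-median and facility location with given candidate centers, and for the traveling salesman problem (TSP).*

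**Corollary 1.5.** *Assume H. For each problem and ratio in Theorems 1.1, 1.3 and 1.4, there are constants $c,C'>0$ such that no randomized algorithm achieves that ratio*

1. *in time $2^{d^{cd}}n^{O(1)}$, where $d$ is the dimension, or*
2. *in polynomial time on all instances with $d\le C'\log\log n/\log\log\log n$.*

*Proof.* If $d\le C_0d_N$, then $d^{cd}\le N^{cC_0}$. So (1) holds for $c<\alpha/C_0$.

For (2), replace all clients or cities by equally many copies, so that $n=\Theta(2^{N^{\alpha/2}})$, and scale the opening costs accordingly. If distinct points are required, spread the copies along a negligibly short segment. The dimension is now $O(\log\log n/\log\log\log n)$, and polynomial time is $2^{O(N^{\alpha/2})}$. ∎

Conversely, for fixed $\varepsilon$, the schemes of [DHPSY26] and [Aro98] run in polynomial time when $d$ is at most a small constant times $\log\log n/\log\log\log n$. Thus (2) determines the dimension threshold up to a constant factor. We do not determine this factor or the best constant $c$ in (1).

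### 1.3 Technical Overview

A *$d$-layout* of a graph is an injective map $\phi$ from its vertices to $\mathbb Z^d$ such that $\|\phi(u)-\phi(v)\|_\infty\le1$ for every edge $uv$. Every $n$-vertex graph has a $\lceil\log n\rceil$-layout inside the Boolean cube. We need hard instances with layouts of smaller dimension.

The *graph of a formula* is its clause–variable incidence graph, together with a cycle through the variables in their given order. All our results follow from the next theorem.

**Theorem 1.6.** *There are constants $\Delta$ and $\gamma_0>0$ and a polynomial time algorithm that maps $\Gamma$ to a CNF formula and an $O(d_N)$-layout of its graph. Every clause has three distinct variables, and every variable occurs in between $1$ and $\Delta$ clauses. In the yes case the formula is satisfiable. In the no case every assignment violates at least a $\gamma_0$ fraction of the clauses.*

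**The obstacle.** We place the proof on a torus $\mathbb Z_L^d$, where $L$ is a small power of $d$. Each of the $d^{\Theta(d)}$ locations stores $2^{O(d)}$ bits, and only neighboring locations are compared. This graph is far from an expander: deleting an $O(1/L)$ fraction of its edges cuts it in half. A cheating prover can thus use unrelated proofs in different regions. Routing an existing PCP along long paths does not help, since it divides the gap by the path length.

**Few regions.** Although the torus has sparse cuts, its very small subsets expand. A prover who passes many comparisons must therefore use regions of density at least $2^{-\operatorname{poly}(L)}$.

**One region suffices.** We identify the torus with $\mathbb F^m$, where $|\mathbb F|=2^d$ and $m=\log L$, and encode a coloring by polynomials. Each location stores their restrictions to the axis-parallel planes through it. Each plane is itself a torus, so only $2^{\operatorname{poly}(L)}$ opinions about it matter.

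From these short lists we recover one global tuple of polynomials, a dimension at a time. Each step raises the agreement to a constant power. There are only $\log L$ steps, so the final agreement is still $2^{-\operatorname{poly}(L)}$. This is far above the Schwartz–Zippel threshold of $2^{-\Omega(d)}$, and it certifies a coloring.

### 1.4 Further Related Work

The closest earlier results are those of Trevisan [Tre00] for TSP and of Guruswami and Indyk [GI03] for $k$-median, both in dimension $O(\log n)$. Bartlmae [Bar26] proves inapproximability of Euclidean Steiner tree. He asks whether the gap between $\log\log n/\log\log\log n$ and $\log\log n$ in the dimension threshold can be closed, and notes the same gap for TSP. Corollary 1.5 closes it for TSP. We do not treat Steiner tree.

Cohen-Addad, Karthik, Saulpic and Schwiegelshohn [CKSS26] prove a lower bound of $2^{c_d\varepsilon^{-(d-1)}}$ under Gap-ETH for clustering in each fixed Euclidean dimension. That bound concerns $\varepsilon\to0$ and does not give the growth in $d$ at fixed accuracy. A recent preprint [OAI26] gives a polynomial time $(1+2/e+\eta)$-approximation for $k$-median in all metrics, so the $k$-median factor in Theorem 1.1 is best possible.

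The least dimension of a layout was studied by Linial, London and Rabinovich [LLR95] and by Krauthgamer and Lee [KL07]. PCPs on other prescribed graphs have been built by routing [DM11, BMV24]. Our plane test uses the consistency graph idea of Raz and Safra [RS97]. Axis-parallel tests with low agreement were analyzed by Chiesa, Manohar and Shinkar [CMS20], and we prove the list version we need directly. The arithmetization, the composition step and the final gadgets are standard. The new step is to combine such a test with small-set expansion of the torus, which yields a constant gap in sublogarithmic dimension.

## 2 Preliminaries

Local modifications of a graph preserve low-dimensional layouts.

**Lemma 2.1.** *Let $G$ have a $d$-layout. Suppose each vertex of a graph $G'$ has a home in $G$, no vertex of $G$ is the home of more than $B$ vertices, and adjacent vertices of $G'$ have homes at distance at most $r\ge1$. Then one can compute a layout of $G'$ of dimension $d(1+\lceil\log r\rceil)+\lceil\log B\rceil$.*

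*Proof.* Consider a vertex whose home is at $p\in\mathbb Z^d$. Map it to $\lfloor p/r\rfloor$, followed by the binary digits of $p\bmod r$, followed by its binary index among the vertices with that home. This map is injective, and each coordinate changes by at most $1$ along an edge. ∎

The *torus* $\mathbb Z_L^d$ is the graph in which two points are adjacent if they differ by $0$ or $\pm1$ in every coordinate. For even $L\ge4$, an $L$-cycle runs through $\{1,\dots,L/2\}\times\{0,1\}$, so the torus has a $2d$-layout. It also has an explicit Hamiltonian cycle, given by a Gray code.

We use three known results.

**Fact 2.2 (PCPs of proximity [BGHSV06, DR06, Din07]).** *For each $\delta>0$ there are $\rho>0$ and a polynomial time algorithm that turns a Boolean circuit with inputs $x$ into a nonempty 3-CNF formula $\psi(x,w)$ with the following properties. If the circuit accepts $x$, some $w$ satisfies $\psi$. If $x$ differs from every accepted input in at least a $\delta$ fraction of positions, every $w$ violates at least a $\rho$ fraction of the clauses.*

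**Fact 2.3 (Degree reduction [PY91]).** *In a 3-CNF formula, give each occurrence of a variable its own copy. Add equality clauses along a suitable explicit constant-degree expander on the copies of each variable. This preserves satisfiability, and reduces the minimum fraction of violated clauses by at most a constant factor.*

A *projection game* is a bipartite graph on $U\cup V$ with a map $\pi_{uv}$ from the labels of $u$ to the labels of $v$ for each edge. Its *value* is the largest fraction of edges whose maps are respected by one labeling.

**Fact 2.4 (Parallel repetition [Raz98]).** *If a projection game has value at most $1-\gamma$, then its $R$-fold product has value at most $2^{-cR}$, where $c>0$ depends only on $\gamma$ and the sizes of the label sets.*

### 2.1 Small Sets in the Torus

The next lemma is an instance of hypercontractivity in the sense of [Bon70, AG76]. We include a proof with explicit constants.

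**Lemma 2.5.** *Let $\chi,\chi'$ be colorings of $\mathbb Z_L^r$, and let $0<\delta<1$. Call a color rare if its class under $\chi'$ has density less than $\delta$. For uniform $u\in\mathbb Z_L^r$ and $e\in\{0,1\}^r$,*
$$\Pr[\chi(u)=\chi'(u+e)\text{ and this color is rare}]\le\delta^{1/(4L^3)}.$$

*Proof.* Put $\nu=L^{-3}$ and $p=2-\nu$, and define $Tf(u)=\mathbb E_ef(u+e)$. Norms refer to the uniform probability measure $\mu$. We first show that $\|Tf\|_2\le\|f\|_p$ for all $f\ge0$.

Let $r=1$, normalize $\|f\|_p=1$, and put $\omega=\max f-\min f$. Then $f\le L$ and $|f-1|\le\omega$. The total variation of $f$ around the cycle is at least $2\omega$, so
$$\|Tf\|_2^2=\|f\|_2^2-\tfrac14\,\mathbb E\,(f(u+1)-f(u))^2\le\|f\|_2^2-\omega^2/L^2.$$

Let $g(x)=x^2-1-\frac2p(x^p-1)$. Then $g(1)=0$ and $g'(x)=2(x-x^{1-\nu})$. On $[0,1]$, concavity gives $0\le x^{1-\nu}-x\le\nu(1-x)$. On $[1,L]$ we have $0\le x-x^{1-\nu}\le\nu x\ln x\le\nu L(x-1)$. Hence $g(x)\le\nu L(x-1)^2$ on $[0,L]$, and
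$$\|f\|_2^2-1=\mathbb E\,g(f)\le\omega^2/L^2.$$
This proves the case $r=1$.

For larger $r$, write $u=(x,y)$ with $x\in\mathbb Z_L$, and $T=T_xT_y$. The case $r=1$, Minkowski's inequality and induction give
$$\|T_xT_yf\|_2\le\big\|\,\|T_yf\|_{L^p(x)}\big\|_{L^2(y)}\le\big\|\,\|T_yf\|_{L^2(y)}\big\|_{L^p(x)}\le\|f\|_p.$$

Now let $A_c$ and $B_c$ be the classes of color $c$ under $\chi$ and $\chi'$. Since $1/p\ge1/2+\nu/4$, the probability in question is
$$\sum_{c\text{ rare}}\langle1_{A_c},T1_{B_c}\rangle\le\sum_{c\text{ rare}}\mu(A_c)^{1/2}\mu(B_c)^{1/p}\le\delta^{\nu/4}\sum_c\sqrt{\mu(A_c)\mu(B_c)}\le\delta^{\nu/4}.\qquad∎$$

## 3 A Plane Test with Lists

Let $\mathbb F$ be a field of size $q$, and let $m\ge3$ and $D\ge1$. A *$j$-flat* is obtained from $\mathbb F^m$ by fixing $m-j$ coordinates. A *plane* is a $2$-flat, so all planes are axis-parallel.

Fix a number $w$ of components and bounds $D_{s,i}\in\{0,D\}$ for $s\in[w]$ and $i\in[m]$. A *codeword* on a flat is a $w$-tuple of polynomials in its free coordinates, in which component $s$ has degree at most $D_{s,i}$ in $z_i$. Its values lie in $\Sigma=\mathbb F^w$. Restrictions of codewords to smaller flats are codewords. Put
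$$\theta=16mD^2/q.$$

We first glue codewords given on three families of hyperplanes.

**Lemma 3.1.** *Let $F$ be a $j$-flat with $j\ge3$, and name its free coordinates $z_1,\dots,z_j$. For $i\in\{1,2,3\}$ and $a\in\mathbb F$, let $P^i_a$ be a codeword on the hyperplane $z_i=a$ of $F$. Let $S\subseteq F$ have density at least $\beta\ge\theta$, and let $f:S\to\Sigma$ satisfy*
$$f(z)=P^1_{z_1}(z)=P^2_{z_2}(z)=P^3_{z_3}(z)\qquad\text{for all }z\in S.$$
*Then some codeword on $F$ agrees with $f$ on a subset of $S$ of density at least $\beta^2/32$ in $F$.*

*Proof.* Call two of the given codewords, from different families, *compatible* if they coincide on the intersection of their hyperplanes. By Schwartz–Zippel, an incompatible pair agrees on at most an $mD/q$ fraction of that intersection. So the points of $S$ whose three codewords are not pairwise compatible have density at most $3mD/q\le\beta/4$.

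Call $a$ *heavy* if $S$ has density at least $\beta/4$ in the hyperplane $z_1=a$. The points of $S$ whose first coordinate is not heavy also have density at most $\beta/4$.

For $c\in\mathbb F$, let $A_c$ be the set of heavy $a$ with $P^1_a$ compatible with $P^3_c$. Let $B_c$ be the set of $b$ with $P^2_b$ compatible with $P^3_c$. Every point of $S$ outside the two exceptional sets has $(z_1,z_2)\in A_{z_3}\times B_{z_3}$. Therefore
$$\sum_c|A_c||B_c|\ge\beta q^3/2.$$

Call $(a,b)$ a *conflict* if $P^1_a$ and $P^2_b$ are incompatible, and let $x_c$ count the conflicts in $A_c\times B_c$. For a conflict, some component of $P^1_a-P^2_b$, restricted to the intersection, is a nonzero polynomial in $z_3,\dots,z_j$. It is divisible by $z_3-c$ whenever $(a,b)\in A_c\times B_c$. This can happen for at most $D$ values of $c$, so $\sum_cx_c\le Dq^2$. Hence some $c$ satisfies
$$|A_c||B_c|-\frac{\beta q}{4D}\,x_c\ge\frac{\beta q^2}4.$$
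For this $c$ we have
$$|A_c|,|B_c|\ge\beta q/4\ge2(D+1),\qquad x_c\le\frac{4D}{\beta q}|A_c||B_c|.$$

Let $B$ consist of the $D+1$ elements of $B_c$ that have the fewest conflicts with $A_c$. Together they have at most $\frac{4D(D+1)}{\beta q}|A_c|\le|A_c|/2$ such conflicts. Thus the set $A$ of elements of $A_c$ with no conflict with $B$ has size at least $\beta q/8\ge D+1$.

Interpolate the codewords $P^2_b$, $b\in B$, in the variable $z_2$. The resulting tuple $P$ has degree at most $D$ in $z_2$ and obeys the prescribed bounds in the other variables. For $a\in A$, the tuples $P|_{z_1=a}$ and $P^1_a$ coincide for $D+1$ values of $z_2$, so they are equal.

Suppose a component is required to have degree $0$ in $z_2$. In that component of $P$, the coefficient of each positive power of $z_2$ vanishes identically for the more than $D$ values $z_1\in A$, so it is zero. Hence $P$ is a codeword.

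Finally, $P$ agrees with $f$ at all points of $S$ with $z_1\in A$. These have density at least $(\beta/8)(\beta/4)$. ∎

A list of codewords *explains* $f$ at $z$ if one of its members takes the value $f(z)$ there.

**Lemma 3.2.** *Let $F$ be a $j$-flat with $j\ge2$, and let $0<\beta\le1/32$ satisfy $\beta^{16^j}\ge\theta$. Let $S\subseteq F$ have density at least $\beta$, and let $f:S\to\Sigma$. Suppose each plane $\Pi\subseteq F$ has a list of at most $1/\beta$ codewords that explains $f$ on $S\cap\Pi$. Then some codeword on $F$ agrees with $f$ on a subset of $S$ of density at least $\beta^{16^j}$ in $F$.*

*Proof.* We use induction on $j$. For $j=2$, one member of the list achieves density $\beta^2$.

Let $j\ge3$ and $c=16^{j-1}$. Consider a hyperplane of $F$ obtained by fixing one of the first three free coordinates. We build a list for it greedily. While the unexplained part of $S$ has density at least $\beta^2$ in the hyperplane, apply the induction hypothesis to that part with parameter $\beta^2$, and add the resulting codeword. Each step explains new points of density at least $\beta^{2c}$, so the list has at most $\beta^{-2c}$ members. If it is empty, add an arbitrary codeword.

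The points of $S$ that are explained in all three of their hyperplanes have density at least $\beta-3\beta^2\ge\beta^2$. Choose one member of each list, uniformly and independently. Each such point agrees with all three chosen codewords with probability at least $\beta^{6c}$.

Some choice therefore meets the assumptions of Lemma 3.1 with density $\beta^{6c+2}\ge\theta$. That lemma gives agreement at least $\beta^{12c+4}/32\ge\beta^{16c}$. ∎

## 4 A PCP with a Low-dimensional Layout

In this section we prove Theorem 1.6. Set
$$m=2\Big\lfloor\frac{\log\log N}{20}\Big\rfloor,\qquad L=2^m,\qquad s=4\Big\lceil\frac{2\log N}{m^2}\Big\rceil,\qquad d=ms,$$
$$q=2^d=L^s,\qquad h=2^{d/4},\qquad D=3h.$$
Then $d=\Theta(d_N)$, $h^{m/2}\ge N$ and $q^m\le N^9$. Moreover $L^8\le(\log N)^{0.8}=o(d)$. So for large $N$,
$$2^{-4L^8}\ \ge\ 144m\,2^{-d/2}\ =\ \theta\ >\ 3mD/q.\tag{1}$$

Fix any efficiently computable bijection between $\mathbb F=\mathbb F_q$ and $\mathbb Z_L^s$. It need not respect addition. It identifies $\mathbb F^m$ with the torus $\mathbb Z_L^d$, so that each field coordinate is a block of $s$ torus coordinates.

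### 4.1 Encoding a Coloring

We use arithmetization as in [BFL91], with the certificate for vanishing on a subcube from [Alo99, BS08].

Choose $H\subseteq\mathbb F$ of size $h$, and let $Z(x)=\prod_{a\in H}(x-a)$. After adding isolated vertices, the vertex set of $\Gamma$ is $H^{m/2}$. Write $z=(x,y)$ with $x,y\in\mathbb F^{m/2}$. Let $\mathrm{Eq}$ and $\mathrm{Adj}$ be the polynomials of individual degree less than $h$ that agree on $H^m$ with the indicators of equality and adjacency. Define
$$\Phi_1(z,a,b)=a^3-1,\quad\Phi_2(z,a,b)=\mathrm{Eq}(z)(a-b),\quad\Phi_3(z,a,b)=\mathrm{Adj}(z)(a^2+ab+b^2).$$

Since $d$ is even, $\mathbb F$ has three cube roots of unity, which serve as colors. Two colors $a,b$ satisfy $a^2+ab+b^2=0$ exactly when $a\ne b$.

A codeword is now a tuple $(A,B,(Q_{j,i})_{j\in[3],i\in[m]})$ of polynomials of individual degree at most $D$, where $A$ depends only on $x$ and $B$ only on $y$. This is a code of the kind considered in Section 3. A symbol $(a,b,(c_{j,i}))\in\Sigma$ is *valid at $z$* if
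$$\Phi_j(z,a,b)=\sum_{i=1}^mZ(z_i)\,c_{j,i}\qquad\text{for }j=1,2,3.\tag{2}$$

**Lemma 4.1.** *If $\Gamma$ is 3-colorable, some codeword is valid at every point. If some codeword is valid at more than a $3mD/q$ fraction of the points, then $\Gamma$ is 3-colorable.*

*Proof.* Let $A$ and $B$ both interpolate a proper coloring, with individual degree less than $h$. Each polynomial $\Phi_j(z,A(x),B(y))$ vanishes on $H^m$ and has individual degree at most $D$. Divide it successively by $Z(z_1),\dots,Z(z_m)$. The last remainder has individual degree less than $h$ and vanishes on $H^m$, so it is zero. The quotients have individual degree at most $D$, and we take them as the $Q_{j,i}$.

Conversely, substituting any codeword into (2) gives equations of total degree at most $3mD$. Under the stated assumption they hold identically, by Schwartz–Zippel. Their right sides vanish on $H^m$. Hence on $H^{m/2}$ the values of $A$ are colors, $A$ equals $B$, and adjacent vertices get different colors. ∎

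### 4.2 A Game on the Torus

For each $u\in\mathbb Z_L^d$ there is a *cell* $u$, whose *corners* are the points $u+e$ with $e\in\{0,1\}^d$. The addition is that of the torus. The game has an edge between each cell and each of its corners.

- A label of a point $z$ consists of a symbol $f(z)$ and a codeword $P_{z,\Pi}$ on each plane $\Pi$ through $z$.
- A label of a cell $u$ consists of a codeword $R_{u,\Pi}$ on each plane $\Pi$ that contains one of its corners.

The edge $(u,z)$ is *satisfied* if $f(z)$ is valid at $z$ and, for every plane $\Pi$ through $z$,
$$R_{u,\Pi}=P_{z,\Pi}\qquad\text{and}\qquad P_{z,\Pi}(z)=f(z).$$

A label contains at most $m^22^d$ codewords, each with at most $(3m+2)(D+1)^2$ coefficients. So labels have $2^{O(d)}$ bits. With $\mathrm{Eq}(z)$, $\mathrm{Adj}(z)$ and the $Z(z_i)$ precomputed, each edge is checked by a circuit of size $2^{O(d)}$.

**Lemma 4.2.** *In the yes case some labeling satisfies all edges. In the no case every labeling satisfies fewer than half of them.*

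*Proof.* In the yes case, use the restrictions of the codeword from Lemma 4.1.

Now suppose a labeling satisfies at least half of the edges. Put $\delta=2^{-4L^4}$. Call $z$ *rare in $\Pi$* if less than a $\delta$ fraction of the points $z'\in\Pi$ have $P_{z',\Pi}=P_{z,\Pi}$.

Choose a uniform edge $(u,z)$, with $z=u+e$. Fix two of the $m$ blocks, and condition on the coordinates of $u$ and $e$ outside these blocks. This determines a plane $\Pi$ that contains $z$. The remaining parts of $u$ and $e$ are uniform in $\mathbb Z_L^{2s}$ and $\{0,1\}^{2s}$. The maps $u\mapsto R_{u,\Pi}$ and $z\mapsto P_{z,\Pi}$ are thus two colorings of $\mathbb Z_L^{2s}$. By Lemma 2.5,
$$\Pr[(u,z)\text{ is satisfied and }z\text{ is rare in }\Pi]\le\delta^{1/(4L^3)}=2^{-L}.$$

Let $S$ be the set of points that lie on a satisfied edge and are rare in no plane. Since $z$ is uniform, $S$ has density at least $1/2-\binom m22^{-L}\ge1/4$.

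On each plane, list the codewords used by at least a $\delta$ fraction of its points. There are at most $1/\delta$ of them, and they explain $f$ at every point of $S$ in the plane.

We have $\delta^{16^m}=\delta^{L^4}=2^{-4L^8}$. By (1), Lemma 3.2 applies with $\beta=\delta$. It gives a codeword that agrees with $f$ on a subset of $S$ of density more than $3mD/q$. As $f$ is valid on $S$, Lemma 4.1 shows that $\Gamma$ is 3-colorable. ∎

### 4.3 Composition

*Proof of Theorem 1.6.* Pad all labels to a common length $2^{O(d)}$. Encode them with an explicit binary linear code of constant rate and constant relative distance $\delta_0$. Each cell and each point receives Boolean variables for one encoded label.

For each edge $(u,z)$, take a circuit of size $2^{O(d)}$ that checks that its two strings encode labels satisfying the edge. Apply Fact 2.2 with proximity $\delta_0/4$ and fresh auxiliary variables. Let $M=2^{O(d)}$ bound the number of clauses obtained for any edge. Repeat each of these formulas until it has between $M$ and $2M$ clauses, and take the conjunction over all edges. In the yes case the result is satisfiable.

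In the no case, take any assignment and decode each string to a label with the nearest encoding. By Lemma 4.2, at least half of the edges are unsatisfied. For such an edge, reaching an accepted input requires changing at least a $\delta_0/2$ fraction of one of its two strings. Hence a $\rho$ fraction of its clauses is violated. Overall, at least a $\rho/4$ fraction of the clauses is violated.

Give the clauses of the edge $(u,z)$ the home $z$. Every torus point is then the home of at least one and at most $2^{O(d)}$ clauses. Clauses that share a variable have equal or adjacent homes.

Apply Fact 2.3, and give each copy of a variable the home of its clause. Give each equality clause the home of one of its two copies. Extend short clauses to three variables by replacing $C$ with $(C\vee v)\wedge(C\vee\neg v)$, where $v$ is fresh and the home is unchanged. These steps lose only a constant factor in the gap, and they bound the number of occurrences.

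Finally, order the variables by the position of their homes on a Hamiltonian cycle of the torus. Adjacent vertices in the graph of the formula now have equal or adjacent homes, and each home is used $2^{O(d)}$ times. Lemma 2.1 gives an $O(d)$-layout. The construction takes time polynomial in $q^m2^{O(d)}=N^{O(1)}$. ∎

## 5 $k$-Median and Facility Location

### 5.1 A Structural Lemma

We pass to maximum coverage by a version of Feige's reduction [Fei98]. We give the details because the layout must be preserved.

**Lemma 5.1.** *Fix $\eta>0$. In polynomial time one can construct an integer $k$ and a bounded-degree bipartite graph on $X\cup Y$ with an $O(d_N)$-layout, such that the following holds.*

- *In the yes case, some $k$ vertices of $Y$ together are adjacent to all of $X$.*
- *In the no case, for every $\kappa\ge0$, any $\kappa k$ vertices of $Y$ leave at least an $e^{-\kappa}-\eta$ fraction of $X$ uncovered.*

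*Proof.* Choose constants $r$ and $\gamma>0$ with $1/(r-1)+r^4\gamma\le\eta$. Take the clause–variable game of the formula from Theorem 1.6, in which a clause is labeled by one of its satisfying assignments. Its value is $1$ in the yes case and at most $1-\gamma_0/3$ in the no case.

By Fact 2.4, a constant number of repetitions reduces the second value to at most $\gamma$. The repeated game on $U\cup V$ has bounded degrees and label sets, and its clause side $U$ is regular. Concatenating the layouts of the entries of a tuple gives an $O(d_N)$-layout.

Let $Y$ consist of the pairs $(u,a)$, where $u\in U$ and $a$ is a label of $u$. Put $k=|U|$. An element of $X$ is a tuple $(v,u_1,\dots,u_r,g)$, where the $u_i$ are neighbors of $v\in V$ and $g$ maps the labels of $v$ to $[r]$. It is adjacent to $(u,a)$ if, for some $i$,
$$u=u_i\qquad\text{and}\qquad g(\pi_{uv}(a))=i.$$

Include each tuple $(\Delta'!/\deg v)^{r-1}$ times, where $\Delta'$ is the maximum degree of the game. In a uniform element of $X$, the vertex $v$ is then distributed in proportion to its degree. Given $v$, the $u_i$ and $g$ are independent and uniform. Lemma 2.1, with homes $u$ and $v$, gives the layout.

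In the yes case, choose the pairs of a perfect labeling. If $v$ has label $b$, its tuples are covered through the index $i=g(b)$.

In the no case, let $A_u$ be the set of labels chosen at $u$. For a random tuple, put
$$B_i=\pi_{u_iv}(A_{u_i}),\qquad \Lambda=(1-1/r)^{\sum_i|A_{u_i}|}.$$
If the $B_i$ are pairwise disjoint, the tuple is uncovered with probability at least $\Lambda$ over $g$. Each $u_i$ is uniform in $U$, so Jensen's inequality gives
$$\mathbb E\,\Lambda\ge(1-1/r)^{r\kappa}\ge e^{-\kappa}-1/(r-1).$$

To bound the contribution of intersections, label each $u$ by a uniform member of $A_u$. Independently, label each $v$ by projecting a uniform member of $A_{u'}$ for a uniform neighbor $u'$. Use arbitrary labels where these sets are empty. The game has value at most $\gamma$, so for $i\ne j$,
$$\mathbb E\left[\frac{\mathbf 1[B_i\cap B_j\ne\emptyset]}{|A_{u_i}||A_{u_j}|}\right]\le\gamma,$$
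where $0/0=0$. Since $e^{-x}\le1/x$, we have $\Lambda\le r^2/(|A_{u_i}||A_{u_j}|)$. Tuples with an intersection therefore contribute at most $r^4\gamma$ to $\mathbb E\,\Lambda$, and the claim follows. ∎

### 5.2 Low-dimensional Clients and Centers

*Proof of Theorem 1.1.* Let $G$ be the graph of Lemma 5.1, and let $\phi$ be its $d$-layout. Define
$$\mathbf d(p,p')=\max\big\{\min\{\operatorname{dist}_G(p,p'),3\},\ \|\phi(p)-\phi(p')\|_\infty\big\}.$$
This is a maximum of two metrics, so it is a metric. A client and a center are at distance $1$ if they are adjacent, and at distance at least $3$ otherwise.

A ball of radius $R<6$ has at most $11^d$ points. For $R\ge6$, the image of the ball lies in a cube of side $2R$. Split this cube into $4^d$ cubes of side $R/2$. The points mapped into one of them have diameter at most $R/2$. So every subset of $X\cup Y$ has doubling dimension at most $4d$.

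For $k$-median, the optimum is $|X|$ in the yes case and at least $(1+2/e-2\eta)|X|$ in the no case. Rescaling $\eta$ gives the claim.

For facility location we follow [GK99]. Put $\lambda=0.463$ and use opening cost $\lambda|X|/k$. The yes case costs at most $(1+\lambda)|X|$. In the no case, opening $\kappa k$ centers costs at least
$$(1+\lambda\kappa+2e^{-\kappa}-2\eta)|X|\ \ge\ (1+\lambda+\lambda\ln(2/\lambda)-2\eta)|X|.$$
Since $\ln(2/\lambda)>1.4631>1+\lambda$, this exceeds $(1+\lambda)^2|X|$ for small $\eta$. ∎

### 5.3 One Low-dimensional Side and Arbitrary Accuracy

**Lemma 5.2.** *Take the graph of Lemma 5.1 with $\eta=1/100$, and let $0<\sigma\le1$. Suppose adjacent client–center pairs have distance in $[1,1+\sigma/100]$, and all other client–center pairs have distance at least $1+\sigma$. Then a $(1+\sigma/5)$-approximation distinguishes the yes and no cases, both for $k$-median and for facility location with opening cost $\sigma|X|/(2k)$.*

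*Proof.* Divide all costs by $|X|$. For $k$-median, the two cases cost at most $1+0.01\sigma$ and at least $1+0.35\sigma$. For facility location they cost at most $1+0.51\sigma$ and at least
$$1+\sigma\min_{\kappa\ge0}\,(\kappa/2+e^{-\kappa}-0.01)\ge1+0.83\sigma.$$
Both ratios exceed $1+\sigma/5$. ∎

*Proof of Theorem 1.2.* If $d\ge1/\varepsilon$, then $2d\log d\ge C\log N$. For large $C$, this makes $d$ at least the dimension in Theorem 1.1, and that theorem applies.

Otherwise $2d\log(1/\varepsilon)\ge C\log N$. Put $\sigma=5\varepsilon\le\sqrt\varepsilon$ and $d'=\lfloor d/2\rfloor\ge d/3$. The grid $(\sigma\mathbb Z\cap[0,1])^{d'}$ has at least $\varepsilon^{-d/6}\ge N^{C/12}$ points. For large $C$, we can place the side $Z$ of the graph in Lemma 5.2 on distinct grid points. Give $Z$ the $\ell_\infty$ distance, so that $\operatorname{ddim}(Z)\le2d'\le d$.

Let distinct points of the other side have distance $1$. Let a client and a center have distance $1$ if they are adjacent, and $1+\sigma$ otherwise.

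A triangle with exactly two points in $Z$ has one side in $[\sigma,1]$ and two sides in $\{1,1+\sigma\}$. A triangle with fewer points in $Z$ has all sides in $[1,2]$. So we have defined a metric, and Lemma 5.2 completes the proof. ∎

## 6 $(k,\ell)$-Median under the Discrete Fréchet Distance

We first turn a layout into short time series.

**Lemma 6.1.** *Given a bounded-degree graph $G$ with a $d$-layout, one can compute time series $\tau_v$ of a common length $\ell=O(d)$ such that, for all vertices $u,v$,*
$$\min\{\operatorname{dist}_G(u,v),4\}\le\mathbf d_{dF}(\tau_u,\tau_v)\le\operatorname{dist}_G(u,v).$$

*Proof.* Color the vertices with $O(1)$ colors so that distinct vertices within distance $6$ get different colors. The *signature* of $v$ consists of the $3d$ bits of $\phi(v)\bmod8$. For each color, bit position and bit value, let $S$ be the set of vertices with that color and that bit. Let $\Psi(v)$ consist of $\phi(v)$ and the numbers $\min\{\operatorname{dist}_G(v,S),4\}$ for these $O(d)$ sets.

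Each coordinate of $\Psi$ is $1$-Lipschitz. We claim that $\|\Psi(u)-\Psi(v)\|_\infty\ge\min\{\operatorname{dist}_G(u,v),4\}$. We may assume $\|\phi(u)-\phi(v)\|_\infty\le3$.

At most one vertex $u'$ with the color of $u$ lies within graph distance $3$ of $v$. If there is none, or if $u'=u$, any of the sets $S$ that contains $u$ proves the claim. Otherwise $0<\|\phi(u)-\phi(u')\|_\infty\le6$, so the two signatures differ. Some set $S$ then contains $u$ but not $u'$. Its coordinate is $0$ at $u$ and $4$ at $v$.

Let the $i$-th entry of $\tau_v$ be $\Psi_i(v)+iM$, where $M=4+2\max_{v,i}|\Psi_i(v)|$. The diagonal traversal costs $\|\Psi(u)-\Psi(v)\|_\infty$. Every other traversal matches two different indices and costs at least $4$. ∎

*Proof of Theorem 1.3.* Apply the textbook vertex cover reduction to the formula of Theorem 1.6. It has an edge for each variable and a triangle for each clause, and joins each triangle vertex to its literal. Let $k_0$ be the number of variables plus twice the number of clauses.

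Every cover has at least $k_0$ vertices, and in the yes case $k_0$ suffice. A cover of size $k_0+j$ fully contains at most $j$ of the variable edges and triangles. It therefore yields an assignment that violates at most $\Delta j$ clauses.

Subdivide every edge twice. This raises the vertex cover number by exactly the number of original edges. We obtain a triangle-free bounded-degree graph $(V,E)$, an integer $k\le|E|$ and a constant $\gamma_1>0$ with the following property. In the yes case $k$ vertices cover all edges. In the no case any $k$ vertices miss at least $\gamma_1|E|$ edges.

Put $J=\lceil2/\gamma_1\rceil$. Form a graph $G$ on $V\cup(E\times[J])$ by joining $(e,j)$ to both ends of $e$. By Lemma 2.1 it has an $O(d_N)$-layout. Apply Lemma 6.1, and take the $n=J|E|$ series $\tau_{(e,j)}$ as clients. Any two clients have distance at least $2$, and at least $4$ if their edges are disjoint.

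In the yes case, the series of a vertex cover give cost at most $n$.

In the no case, take any $k$ centers and consider a cluster with $a$ clients. Remove pairs of clients with disjoint edges for as long as possible. By the triangle inequality, each pair costs at least $4$. The edges of the $b$ remaining clients intersect pairwise, so they share a vertex, as $(V,E)$ has no triangle. These clients cost at least $b-1$, since at most one of them is at distance less than $1$ from the center. The cluster thus costs at least $2a-b-1$.

The edges of the remaining clients of all clusters are covered by $k$ vertices. So there are at most $(1-\gamma_1)n$ such clients, and the total cost is at least
$$2n-(1-\gamma_1)n-k\ge(1+\gamma_1/2)\,n.\qquad∎$$

The no case uses only the triangle inequality. It therefore also holds if the centers may have any length.

## 7 Euclidean Instances

**Lemma 7.1.** *Fix $\Delta\ge2$ and $\eta>0$. Given a simple graph of maximum degree at most $\Delta$ with a $d$-layout, one can map its vertices to rational points in $\mathbb R^{O(d)}$ so that adjacent vertices have distance in $[1,1+\eta]$ and all other pairs have distance at least $1+1/(2\Delta)$. The time is polynomial in the input size and $2^d$.*

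*Proof.* Add half-edges until every vertex is incident to exactly $\Delta$ *items*, meaning edges or half-edges. Place each item at $\phi(v)$ for one of its ends $v$. Let $\zeta>0$ be a small rational constant, and put $R=\sqrt{2\Delta}/\zeta$.

By comparing volumes, a Euclidean ball of radius $(R+2)\sqrt d$ contains $2^{O(d)}$ lattice points. So we can greedily color the items with $2^{O(d)}$ colors such that distinct items within distance $(R+2)\sqrt d$ get different colors.

Assign to the colors unit vectors in $\{\pm1/\sqrt{d'}\}^{d'}$ whose pairwise inner products are at most $\zeta^2$ in absolute value. By Hoeffding's inequality, a greedy choice succeeds with $d'=O(d)$. We may take $d$ and $d'$ to be perfect squares. Let $w_e$ be the vector of the color of item $e$, and set
$$p_v=\Big(\zeta\,\phi(v)/\sqrt d,\ \sum_{e\ni v}w_e\Big).$$

If $\|\phi(u)-\phi(v)\|_2>R\sqrt d$, then $u$ and $v$ are nonadjacent and $\|p_u-p_v\|^2>2\Delta$. Otherwise all items at $u$ or $v$ have different colors. The second part of $p_u-p_v$ then has squared norm $2\Delta-2$ if $uv$ is an edge and $2\Delta$ if it is not, up to an error of $4\Delta^2\zeta^2$. For an edge, the first part adds at most $\zeta^2$.

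Since $\sqrt{\Delta/(\Delta-1)}>1+1/(2\Delta)$, it remains to take $\zeta$ small and rescale. ∎

*Proof of Theorem 1.4.* For the clustering problems, apply Lemma 7.1 to the graph in Lemma 5.2. If $\Delta'$ bounds its degrees, use $\sigma=1/(2\Delta')$ and accuracy $\sigma/100$.

For TSP we use the textbook reduction to Hamiltonian cycle (see [Sip12]) and check that it preserves the gap.

**Construction.** Start from the formula of Theorem 1.6. A variable with $o$ occurrences gets a path $p_0,\dots,p_{3o+2}$, with arcs in both directions. Call $p_1,p_4,\dots,p_{3o+1}$ its *separators*. Add arcs from both ends of each path to both ends of the path of the cyclically next variable.

Each clause gets a node $C$. If the $j$-th occurrence of a variable is in $C$, add the arcs $p_{3j-1}\to C\to p_{3j}$ when it is positive, and $p_{3j}\to C\to p_{3j-1}$ when it is negative.

Finally, replace each node $v$ by an undirected path $v^-v^0v^+$, and each arc $u\to v$ by the edge $u^+v^-$. The resulting graph has bounded degree, and its number $n$ of vertices is linear in the number of clauses. The graph of the formula contains the cycle through the variables, so Lemma 2.1 gives an $O(d_N)$-layout.

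**Yes case.** Traverse the paths of true variables forwards and the others backwards. Visit each clause from one of its true literals. This is a Hamiltonian cycle.

**No case.** Consider a tour in which $J$ steps are not edges. Call a node *clean* if all steps at its three vertices are edges. At most $2J$ nodes are not clean. At a clean node, the tour uses exactly one incoming and one outgoing arc. It cannot use both arcs between two clean nodes, since that would close a $6$-cycle.

Suppose all nodes on the path of a variable are clean. Then each of its separators is passed either forwards or backwards. If two consecutive separators both pointed towards the two nodes between them, both of those nodes would have to leave to the clause. Only one of them has such an arc. The case in which both point away is symmetric. So all separators have the same direction, and we set the variable to true if this direction is forwards. Set the remaining variables arbitrarily.

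Now take a clean clause whose three paths are clean. If its incoming arc comes from $p_{3j-1}$, then the occurrence is positive and $p_{3j-1}\to p_{3j-2}$ is unused, so the variable is true. The negative case is symmetric. Hence the clause is satisfied. At most $2J\Delta$ clauses are therefore violated, which gives $J\ge\gamma_2n$ for a constant $\gamma_2>0$.

**Embedding.** Apply Lemma 7.1, where $\Delta''$ bounds the degrees. The optimal tour has length at most $(1+\eta)n$ in the yes case and at least $(1+\gamma_2/(2\Delta''))n$ in the no case. Taking $\eta$ small completes the proof. ∎

## References

- [AG76] R. Ahlswede, P. Gács. Spreading of sets in product spaces and hypercontraction of the Markov operator. *Ann. Probab.*, 1976.
- [Alo99] N. Alon. Combinatorial Nullstellensatz. *Combin. Probab. Comput.*, 1999.
- [Aro98] S. Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *J. ACM*, 1998.
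- [Bar26] S. Bartlmae. Inapproximability of Euclidean Steiner tree. arXiv:2611.24611.
- [BFL91] L. Babai, L. Fortnow, C. Lund. Non-deterministic exponential time has two-prover interactive protocols. *Comput. Complexity*, 1991.
- [BGHSV06] E. Ben-Sasson, O. Goldreich, P. Harsha, M. Sudan, S. Vadhan. Robust PCPs of proximity, shorter PCPs, and applications to coding. *SIAM J. Comput.*, 2006.
- [BMV24] M. Bafna, D. Minzer, N. Vyas. Quasi-linear size PCPs with small soundness from HDX. arXiv:2407.12762.
- [Bon70] A. Bonami. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Ann. Inst. Fourier*, 1970.
- [BS08] E. Ben-Sasson, M. Sudan. Short PCPs with polylog query complexity. *SIAM J. Comput.*, 2008.
- [CFS21] V. Cohen-Addad, A. E. Feldmann, D. Saulpic. Near-linear time approximation schemes for clustering in doubling metrics. *J. ACM*, 2021.
- [CKSS26] V. Cohen-Addad, Karthik C. S., D. Saulpic, C. Schwiegelshohn. Almost-optimal upper and lower bounds for clustering in low dimensional Euclidean spaces. arXiv:2603.09846.
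- [CMS20] A. Chiesa, P. Manohar, I. Shinkar. On axis-parallel tests for tensor product codes. *Theory Comput.*, 2020.
- [DHPSY26] A. Driemel, J. Höckendorff, I. Psarros, C. Sohler, D. Yue. Near linear time approximation schemes for clustering of partially doubling metrics. arXiv:2603.24336.
- [Din07] I. Dinur. The PCP theorem by gap amplification. *J. ACM*, 2007.
- [DM11] I. Dinur, O. Meir. Derandomized parallel repetition via structured PCPs. *Comput. Complexity*, 2011.
- [DR06] I. Dinur, O. Reingold. Assignment testers: towards a combinatorial proof of the PCP theorem. *SIAM J. Comput.*, 2006.
- [Fei98] U. Feige. A threshold of $\ln n$ for approximating set cover. *J. ACM*, 1998.
- [GI03] V. Guruswami, P. Indyk. Embeddings and non-approximability of geometric problems. *SODA*, 2003.
- [GK99] S. Guha, S. Khuller. Greedy strikes back: improved facility location algorithms. *J. Algorithms*, 1999.
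- [JMS02] K. Jain, M. Mahdian, A. Saberi. A new greedy approach for facility location problems. *STOC*, 2002.
- [KL07] R. Krauthgamer, J. R. Lee. The intrinsic dimensionality of graphs. *Combinatorica*, 2007.
- [LLR95] N. Linial, E. London, Y. Rabinovich. The geometry of graphs and some of its algorithmic applications. *Combinatorica*, 1995.
- [OAI26] OpenAI. The approximation threshold for metric $k$-median. Preprint, github.com/openai/math, 2026.
- [PY91] C. Papadimitriou, M. Yannakakis. Optimization, approximation, and complexity classes. *J. Comput. Syst. Sci.*, 1991.
- [Raz98] R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 1998.
- [RS97] R. Raz, S. Safra. A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP. *STOC*, 1997.
- [Sip12] M. Sipser. *Introduction to the Theory of Computation*, 3rd edition, 2012.
- [Tre00] L. Trevisan. When Hamming meets Euclid: the approximability of geometric TSP and Steiner tree. *SIAM J. Comput.*, 2000.
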